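# The round complexity of graph learning: Matrix inversions and Newton systems do not beat acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many rounds of linear algebra are needed to solve the graphical lasso. A round may contain any number of inversions, matrix functions or Newton systems. Entrywise operations are free and the whole input is visible, but the algorithm may not use the numbering of the variables. For $p$ variables, accuracy $\varepsilon$ and a solution with condition number $\kappa$, the answer is $\Theta(\kappa\log(p/\varepsilon))$, provided that $p$ exceeds a fixed power of this number. The lower bound uses neither an oracle nor a complexity assumption, and one input defeats all such algorithms. At high accuracy, matrix multiplications alone attain the optimal order.

## 1. Introduction

The edges of a Gaussian Markov random field are the nonzero entries of its precision matrix. Given an empirical covariance $\widehat\Sigma\succeq0$ on $p$ nodes and a parameter $\rho>0$, the graphical lasso (Banerjee et al., 2008) estimates this matrix by

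$$\Theta^*=\arg\min_{\Theta\succ0}\Big\{F(\Theta):=\underbrace{-\log\det\Theta+\operatorname{tr}(\widehat\Sigma\Theta)}_{f(\Theta)}+\underbrace{\rho\|\Theta\|_1}_{g(\Theta)}\Big\}.\tag{1}$$

Solvers for (1) include proximal gradient methods (Rolfs et al., 2012), splitting methods (Scheinberg et al., 2010), Newton-type methods (Hsieh et al., 2011; Olsen et al., 2012) and interior point methods (Li & Toh, 2010). Most of them alternate entrywise operations with a factorization or a linear solve. With parallel implementations in mind, Tran Dinh, Kyrillidis and Cevher (2013) gave a dual proximal Newton method that needs only matrix products; see also Tran-Dinh et al. (2018).

This raises the question of whether the heavier operations can buy anything. If $\Theta^*$ has condition number $\kappa$, then the Hessian of $f$ at $\Theta^*$ has condition number $\kappa^2$, and accelerated methods take about $\kappa\log(1/\varepsilon)$ iterations. One might expect exact inversions or Newton systems to weaken the dependence on $\kappa$, or to give superlinear convergence.

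Existing lower bounds do not settle this. Oracle bounds (Nesterov, 2004; Woodworth et al., 2018) hide the objective from the algorithm, whereas in (1) the first gradient reveals it. P-hardness results (Dobkin et al., 1979; Kalai et al., 2016) concern explicit inputs, but they are conditional and do not identify a convergence rate.

**Contributions:** We consider programs that alternate arbitrary entrywise operations with arbitrary basis-free matrix operations, on arrays with any fixed number of indices. We prove that they need $\Omega(\kappa\log(p/\varepsilon))$ rounds to solve (1) in high dimension (Theorem 2.2). To our knowledge, this is the first unconditional lower bound that matches the accelerated rate for algorithms that see the entire input and solve linear systems exactly.

The bound is sharp in all three parameters. Moreover, $O(\kappa\log(1/\varepsilon)+\kappa\log^2(p\kappa))$ matrix products suffice (Theorem 2.3). In the range of Theorem 2.2, inversions and Newton systems therefore save at most a factor $O(\log p)$ in the worst case, and only a constant factor when $\log(1/\varepsilon)\ge\log^2p$. The upper bounds combine known methods; the new result is the lower bound.

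Our proof builds on ideas from graph isomorphism: the twisted parity systems of Cai, Fürer and Immerman (1992), the bijective games of Hella (1996), and the walk refinement of Lichter et al. (2019). Round lower bounds in that setting are due to Fürer (2001) and Berkholz and Nordström (2016). Our model extends the matrix language of Brijder et al. (2019). Dawar and Wang (2017) and Qian and Morris (2026) showed that related models can express solutions of semidefinite programs. The task here is to build a hard parity system into (1) so that the solution carries its signal with a relative loss of only $O(1/\kappa)$ per layer.

**Paper outline:** Section 2 defines the model and states the results. Section 3 develops a framework for constructing inputs that short programs cannot distinguish. Section 4 applies it to graph selection and gives the matching algorithm. Two proofs are deferred to the supplementary material.

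## 2. Preliminaries

**Basic definitions:** The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The local norm at $\Theta\succ0$ is $\|\Delta\|_\Theta:=\|\Theta^{-1/2}\Delta\Theta^{-1/2}\|_F$. Let $\omega(r):=r-\ln(1+r)$ and $\omega_*(r):=-r-\ln(1-r)$. Self-concordance (Nesterov, 2004, Theorems 4.1.7 and 4.1.8) gives, for $r=\|\Delta\|_\Theta$,

$$\omega(r)\le f(\Theta+\Delta)-f(\Theta)-\langle\nabla f(\Theta),\Delta\rangle\le\omega_*(r),\tag{2}$$

where the second inequality requires $r<1$.

**Definition 2.1 (Programs of order $k$).** Let $k\ge2$. An *array* is a real function of $\mathbf i=(i_1,\dots,i_k)\in[p]^k$. A program starts from the arrays $\widehat\Sigma_{i_1i_2}$, $\mathbb 1\{i_1=i_2\}$ and $\rho$. It executes finitely many instructions of two kinds.

- *Entrywise.* Set $Y(\mathbf i)=\varphi(X_1(\mathbf i\circ\pi_1),\dots,X_n(\mathbf i\circ\pi_n))$, for any function $\varphi$ and any maps $\pi_1,\dots,\pi_n:[k]\to[k]$.
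- *Basis-free.* Split $\mathbf i=(\mathbf j,\mathbf r,\mathbf c)$ with $\mathbf r$ and $\mathbf c$ of equal length. For each $\mathbf j$, set $Y(\mathbf j,\cdot,\cdot)=\Phi(X_1(\mathbf j,\cdot,\cdot),\dots,X_n(\mathbf j,\cdot,\cdot))$. Here $\Phi$ is any map on square matrices such that
$$\Phi(OX_1O^T,\dots,OX_nO^T)=O\,\Phi(X_1,\dots,X_n)\,O^T\quad\text{for all orthogonal }O.$$

The output is $\Theta_{ij}=Y(i,j,\dots,j)$ for a designated array $Y$. The number of *rounds* is the largest number of basis-free instructions on a chain of dependencies.

The maps $\varphi$ and $\Phi$ need not be continuous or computable, and they may depend on $p,\kappa,\varepsilon$. Order two includes products, inverses, spectral projectors and matrix functions. It also includes the usual uses of a Cholesky factor: testing definiteness, solving systems and computing $\log\det$. A line search can try all its candidates in parallel. Order three includes sorting every row and solving a separate linear system for every row. Order four includes the exact solution of a $p^2\times p^2$ Newton system, restricted to an active set or augmented by barrier terms.

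**Problem statement:** An instance is *$\kappa$-conditioned* if $I\preceq\Theta^*\preceq\kappa I$. The lower limit is a normalization, since scaling $(\widehat\Sigma,\rho)$ rescales $\Theta^*$ and shifts $F$ by a constant. An *$\varepsilon$-solution* is a symmetric $\Theta\succ0$ with $F(\Theta)\le F(\Theta^*)+\varepsilon$. Throughout, $\kappa\ge9$, $0<\varepsilon\le1$, $p\ge2$ and $\Lambda:=\ln(p/\varepsilon)$.

**Theorem 2.2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $k\ge2$, and let $p$ be a power of two with $p\ge(\kappa\Lambda)^{C_0k^7}$. Then there is a $\kappa$-conditioned instance on $p$ nodes, with $\widehat\Sigma\succ0$, on which no program of order $k$ with at most $c_0k^{-6}\kappa\Lambda$ rounds returns an $\varepsilon$-solution.*

**Theorem 2.3.** *A program of order two finds an $\varepsilon$-solution of every $\kappa$-conditioned instance in $O(\kappa\log(p\kappa/\varepsilon))$ rounds. Another does so using only entrywise operations and $O(\kappa\log(1/\varepsilon)+\kappa\log^2(p\kappa))$ matrix products.*

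**Two classical facts:** We use the following results.

- **(F1)** Two tuples of real square matrices of the same size are simultaneously orthogonally similar if every word in the matrices and their transposes has the same trace for both tuples (Procesi, 1976; Jing, 2015).
- **(F2)** For $D,d\ge3$, there is a $D$-regular graph of girth greater than $d$ on at most $4D^d$ vertices (Erdős & Sachs, 1963).

## 3. A lower bound framework

Fix $k\ge2$, an even $m\ge4$ and an integer $T\ge1$. Put $w:=4k^2$ and $d:=20w^3$.

### 3.1. A layered parity system

Take the bipartite double cover of a graph from (F2) with $D=2^m-1$. By König's theorem, its edges can be labelled by the nonzero $\xi\in\mathbb F_2^m$ so that every label occurs once at every vertex. Let

$$Q(\xi):=\xi_1\xi_2+\dots+\xi_{m-1}\xi_m.$$

The graph $\Gamma$ has a copy $(t,y)$ of each vertex $y$ in each *layer* $t=0,\dots,T$. Whenever $yy'$ has label $\xi$ and $Q(\xi)\equiv t\pmod 2$, we join $(t,y)$ to $(t+1,y')$ by an edge with label $\xi$ and *height* $t$. The projection $(t,y)\mapsto y$ is locally injective, so $\Gamma$ has girth greater than $d$. Fix a vertex $v^*$ in layer $T$ and vectors $\xi^*,\delta^*\in\mathbb F_2^m$ with $\xi^*\cdot\delta^*=1$.

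Sets of edges are added modulo two. For an edge set $A$ and a vertex $v$ outside layer $0$, let $\partial A(v)$ be the sum of the labels of the edges of $A$ at $v$. Call $v$ a *defect* of $A$ if $\partial A(v)\ne0$. The labels at $v$ are distinct and nonzero, so

$$\text{a vertex outside layer }0\text{ with degree }1\text{ or }2\text{ in }A\text{ is a defect.}\tag{3}$$

Call $A$ *$t$-tame* if it has at most $2w$ edges of height at least $t$. The next lemma is what limits a round of linear algebra. Its conclusion does not depend on the length $\ell$.

**Lemma 3.1.** *Let $A_0=\emptyset,A_1,\dots,A_\ell$ have at most $w$ defects each. If every $A_{i-1}+A_i$ is $t$-tame, then $A_\ell$ is $(t+d)$-tame.*

The proof is in Appendix A.1.

Let $N$ be a set of vertices outside layer $0$. A map $\delta:N\to\mathbb F_2^m$ is *$t$-consistent* if

$$\langle\partial A,\delta\rangle:=\sum_{v\in N}\partial A(v)\cdot\delta(v)=0$$

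for every $t$-tame $A$ whose defects lie in $N$. We always put $\delta=0$ on layer $0$. A single edge is tame. Hence, if $\delta$ is defined at both ends of an edge $e=vv'$ with label $\xi$, we may define

$$\delta(e):=\xi\cdot\delta(v)=\xi\cdot\delta(v').\tag{4}$$

**Lemma 3.2.**

*(a) If $t\le T-2w-1$, the map $v^*\mapsto\delta^*$ is $t$-consistent.*

*(b) Let $\delta_0$ be $(t+d)$-consistent on $N_0$. Let $N_1,\dots,N_\ell$ contain $N_0$ and have size at most $w$. Then there are $t$-consistent maps $\delta_i$ on $N_i$ with $\delta_i=\delta_{i-1}$ on $N_{i-1}\cap N_i$ for $1\le i\le\ell$.*

*Proof.* (a) Suppose that $v^*$ is the only defect of a $t$-tame set. Its component cannot reach layer $t$, since that takes $T-t>2w$ edges of height at least $t$. The component therefore has at most $2w$ edges and is a tree. It has two leaves, which contradicts (3).

(b) The requirements form a linear system over $\mathbb F_2$. If it has no solution, some sum of its equations reads $0=1$. This gives maps $\psi_i$ supported on $N_{i-1}\cap N_i$ and edge sets $G_i$ such that

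$$\partial G_i=\psi_i+\psi_{i+1},\qquad\psi_{\ell+1}=0,\qquad\langle\psi_1,\delta_0\rangle=1,$$

where $G_i$ is a sum of $t$-tame sets with defects in $N_i$. Add up the summands of $G_\ell,G_{\ell-1},\dots,G_1$ one at a time. While those of $G_i$ are being added, the partial sum has all its defects in $N_i$. By Lemma 3.1, the total $A$ is $(t+d)$-tame. Since $\partial A=\psi_1$, this contradicts the consistency of $\delta_0$. ∎

### 3.2. Sites and shifts

We now encode $\Gamma$ in an index set for matrices. A *hub* is a vertex or an edge of $\Gamma$. Let $\mathbb K$ be the smallest binary field whose size is at least $2^{m+1}$ and at least the number of hubs. Assign distinct elements $\alpha_h\in\mathbb K$ to the hubs. For an integer $n'\ge0$, define the additive groups

$$\mathcal S:=\mathbb F_2\times\mathbb K^4\times\mathbb F_2^{n'},\qquad\mathcal Z:=\{\text{polynomials over }\mathbb K\text{ of degree}<4k\}.$$

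The *nodes* are the pairs $u=(s,z)\in\mathcal S\times\mathcal Z$. We call $s$ the *site* of $u$, and its first coordinate $\sigma(s)\in\mathbb F_2$ its *side*. There are $2^{n'}p_0$ nodes, where

$$p_0=2|\mathbb K|^{4k+4},\qquad\log p_0=O\big(k(md+\log T)\big).\tag{5}$$

Fix a basis of $\mathbb K$ over $\mathbb F_2$. Let $L_hz$ consist of the first $m$ bits of $z(\alpha_h)$ if $h$ is a vertex, and of its first bit if $h$ is an edge. By interpolation, any $4k$ of the linear maps $L_h$ are jointly surjective.

Fix a linear embedding $\iota:\mathbb F_2^{m+1}\to\mathbb K$. For a vertex $v$ and $\xi\in\mathbb F_2^m$, put

$$a_{v,\xi}:=\big(1,\ \iota(1,\xi)\,(1,\alpha_v,\alpha_v^2,\alpha_v^3),\ 0\big)\in\mathcal S.$$

Let $K_v$ be the subgroup generated by all $a_{v,\xi}$. For an edge $e=vv'$ with label $\xi$, let $K_e$ be generated by $a_{v,\xi}$ and $a_{v',\xi}$. By the Vandermonde determinant, any four of the $K_v$ form a direct sum. A nonzero element of $\mathcal S$ thus lies in at most one $K_v$ and at most one $K_e$. If it lies in both, then $v$ is an end of $e$.

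A set $S$ of sites *touches* $h$ if two distinct sites in $S$ differ by an element of $K_h$. Let $N(S)$ consist of $v^*$ and all vertices outside layer $0$ that are touched or are ends of touched edges. If $|S|\le2k$, then $|N(S)|\le1+|S|(|S|-1)\le w$.

A *shift* on $S$ is a map $M:S\to\mathcal Z$. It moves the node $u=(s,z)$ to $u+M:=(s,z+M(s))$. We call $M$ *$t$-good* if there is a $t$-consistent $\delta$ on $N(S)$ with $\delta(v^*)=\delta^*$ such that

$$L_h\big(M(s)+M(s')\big)=\sigma(s+s')\,\delta(h)\quad\text{whenever }s,s'\in S,\ 0\ne s+s'\in K_h.\tag{6}$$

Goodness is preserved by restricting $S$ and by decreasing $t$.

**Lemma 3.3.** *Let $M_0$ be a $(t+d)$-good shift on $S_0$. Let $S_1,\dots,S_\ell$ contain $S_0$ and have size at most $2k$. Then there are $t$-good shifts $M_i$ on $S_i$ with $M_i=M_{i-1}$ on $S_{i-1}\cap S_i$.*

*Proof.* Apply Lemma 3.2(b) to the sets $N(S_i)$ to obtain $\delta_1,\dots,\delta_\ell$. The restriction of $M_{i-1}$ to $S_{i-1}\cap S_i$ satisfies (6) with $\delta_i$. We extend it to $S_i$ one site at a time.

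For a new site $s$, condition (6) prescribes $L_hM(s)$ for fewer than $4k$ hubs. If two earlier sites $s',s''$ give a prescription for the same $h$, then $s'+s''\in K_h$. The two prescriptions agree by (6) and the additivity of $\sigma$. Joint surjectivity now provides $M(s)$. ∎

### 3.3. Round-complexity analysis

Call two arrays $X^+,X^-$ *$t$-twins* if $X^+(\mathbf i)=X^-(\mathbf i+M)$ for every tuple $\mathbf i$ and every $t$-good shift $M$ on its sites.

**Theorem 3.4.** *Run a program of order $k$ on two inputs whose initial arrays are $0$-twins. Corresponding arrays computed in $R$ rounds are then $2dR$-twins. If $2dR\le T-2w-1$, they agree at every tuple $(u,\dots,u)$.*

*Proof.* Entrywise instructions preserve $t$-twins. We show that a basis-free instruction turns $t$-twins into $(t+2d)$-twins.

Fix $\mathbf i=(\mathbf j,\mathbf r,\mathbf c)$ and a shift $M$ on its set of sites $S_0$. Let $H^+=H_1^+\cdots H_\ell^+$ be a word in the argument matrices $X^+(\mathbf j,\cdot,\cdot)$ and their transposes. Let $H^-$ be the same word in the matrices $X^-(\mathbf j+M,\cdot,\cdot)$. We first claim that if $M$ is $(t+d)$-good, then

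$$H^+(\mathbf x,\mathbf y)=H^-(\mathbf x+M,\mathbf y+M)\qquad\text{for }\mathbf x,\mathbf y\in\{\mathbf r,\mathbf c\}.\tag{7}$$

The left side is the sum of $\prod_iH_i^+(\mathbf u_{i-1},\mathbf u_i)$ over all sequences $\mathbf x=\mathbf u_0,\dots,\mathbf u_\ell=\mathbf y$. Fix the sites of all entries of the sequence. Apply Lemma 3.3, with $S_i$ consisting of $S_0$ and the sites of $\mathbf u_{i-1}$ and $\mathbf u_i$. The map $\mathbf u_i\mapsto\mathbf u_i+M_i$, for $0<i<\ell$, permutes the intermediate sequences with these sites. It sends each term on the left of (7) to an equal term on the right. This proves (7).

Now let $M$ be $(t+2d)$-good. For each choice of the sites of a row index $\mathbf u$, Lemma 3.3 extends the restriction of $M$ to $\mathbf j$ to a $(t+d)$-good shift on the sites of $(\mathbf j,\mathbf u)$. Apply (7) to $(\mathbf j,\mathbf u,\mathbf u)$ and sum over $\mathbf u$. This gives $\operatorname{tr}H^+=\operatorname{tr}H^-$.

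Append the matrix units $E^+=e_{\mathbf c}e_{\mathbf r}^T$ and $E^-=e_{\mathbf c+M}e_{\mathbf r+M}^T$ to the two tuples of arguments. The trace of a word containing $E^\pm$ or its transpose is a product of entries covered by (7). So all traces agree, and by (F1) one orthogonal matrix conjugates the first enlarged tuple to the second. Since $\Phi$ is basis-free,

$$Y^+(\mathbf i)=\operatorname{tr}\big(\Phi(X^+)E^+\big)=\operatorname{tr}\big(\Phi(X^-)E^-\big)=Y^-(\mathbf i+M).$$

For the last statement, the zero shift on a single site is $2dR$-good by Lemma 3.2(a). ∎

## 4. Application to graph selection

We construct two covariance matrices that are twins but give different optimal values in (1). Each vertex of $\Gamma$ will carry a nonnegative function. A signal arrives on half of its Fourier coefficients and has to leave on the other half. The quadratic part of the objective does not connect the two halves. The sign constraint, which comes from the $\ell_1$ penalty, connects them almost without loss.

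**Quantification:** Let $m$ be the least even integer with $2^{m/2}\ge\kappa$, and take $n'=0$ for now. Put

$$\bar\kappa:=\frac\kappa3,\qquad\phi:=\ln\frac{\bar\kappa+1}{\bar\kappa-1},\qquad\mu:=2\cosh\phi,\qquad\beta:=\frac{1-\bar\kappa^{-2}}2,\qquad\gamma:=e^{-4\phi}.$$

Then $6/\kappa\le\phi\le9/\kappa$, $\ 2<\mu\le5/2$, $\ \bar\kappa^{-2}=\beta(\mu/2-1)$ and $\kappa\le2^m\le p_0$.

For a function $x$ on the nodes, let $[x]$ be the matrix with entries $x(u+u')$. Such matrices are symmetric and commute. For a site $a$ and a character $\chi$ of $\mathcal Z$, let $a\otimes\chi$ be the function equal to $\chi(z)$ at $(a,z)$ and zero at all other sites. Then

$$[a\otimes\chi]\,[a'\otimes\chi']=|\mathcal Z|\,\mathbb 1\{\chi=\chi'\}\,[(a+a')\otimes\chi].$$

Write $\chi_{v,\xi}(z):=(-1)^{\xi\cdot L_vz}$ and $\chi_e(z):=(-1)^{L_ez}$. Each edge $e=vv'$ with label $\xi$ gives three *ties*, each consisting of a character and two sites:

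$$(\chi_{v,\xi};\,a_{v,0},a_{v,\xi}),\qquad(\chi_e;\,a_{v,\xi},a_{v',\xi}),\qquad(\chi_{v',\xi};\,a_{v',\xi},a_{v',0}).$$

Joint surjectivity shows that distinct ties have distinct characters, and that neither $1$ nor any $\chi_{v,\xi}\chi_e$ is the character of a tie. Hence

$$P:=\frac1{2|\mathcal Z|}\sum_{\text{ties }(\chi;a,a')}\big[\,0\otimes\chi-(a+a')\otimes\chi\,\big]$$

is an orthogonal projector. Define $W:=P+\bar\kappa^{-1}(I-P)$ and $\Theta_0:=W^{-1}$. Both vanish between nodes on opposite sides.

The Hessian of $f$ at $\Theta_0$ sends $[x]$ to $W[x]W=W^2[x]$. For a tie $(\chi;a,a')$, it acts on the coefficients of $a\otimes\chi$ and $a'\otimes\chi$ by

$$\beta\begin{pmatrix}\mu/2&-1\\-1&\mu/2\end{pmatrix}.\tag{8}$$

If $\chi$ belongs to no tie, it multiplies $a\otimes\chi$ by $\bar\kappa^{-2}$. The matrix (8) has condition number $\bar\kappa^2$, although $\Theta_0$ has condition number $\bar\kappa$. This is why the bound will be linear in $\kappa$.

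**The subproblem:** Let $\mathcal E$ consist of

- all nodes $(a_{v,0},z)$, and
- all nodes $(a_{v,\xi},z)$ such that $v$ has an edge $e$ with label $\xi$ and $\chi_{v,\xi}(z)=\chi_e(z)$.

Let $\mathcal C$ be the cone of symmetric, entrywise nonnegative matrices that vanish outside the support of $[\mathbb 1_{\mathcal E}]$. For a symmetric matrix $B$, define

$$\nu(B):=\max_{X\in\mathcal C}\ 2\langle B,X\rangle-\|X\|_{\Theta_0}^2.\tag{9}$$

A matrix $X\in\mathcal C$ is the maximizer exactly when $WXW-B$ is nonnegative on the support of $[\mathbb 1_{\mathcal E}]$ and zero on the support of $X$. In that case $\nu(B)=\langle B,X\rangle=\|X\|_{\Theta_0}^2$. Put $Z:=[a_{v^*,0}\otimes\chi_{v^*,\xi^*}]$.

**Lemma 4.1.** *There is a function $b$ supported on $\mathcal E$, with $\|b\|_\infty\le p_0^{3/2}$, such that:*

*(a) On each site, $b$ is constant on $\mathcal E$, except on the sites $a_{v,0}$ with $v$ in layer $0$, where it is a function of $L_vz$.*

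*(b) The maximizer $\bar X$ of (9) for $B=[b]$ satisfies $\langle Z,\bar X\rangle=\gamma^T\|Z\|_F^2$.*

*Proof.* We specify the maximizer first. Let $e=vv'$ have label $\xi$, with $v$ in layer $t$ and $v'$ in layer $t'=t\pm1$. Put

$$y_{v,e}:=\frac{\mu\gamma^t+\gamma^{t'}}{\mu^2-1}\in(0,1].$$

Direct substitution gives

$$\mu\,y_{v,e}=\gamma^t+y_{v',e},\qquad\frac\mu2\gamma^t-y_{v,e}=\frac{\gamma^t\cosh3\phi-\gamma^{t'}}{\mu^2-1}.\tag{10}$$

Define $\bar x$ by

$$\bar x(a_{v,0},\cdot):=\gamma^t\sum_{\xi\in\mathbb F_2^m}\chi_{v,\xi},\qquad\bar x(a_{v,\xi},\cdot):=1+\chi_{v,\xi}\chi_e+y_{v,e}(\chi_{v,\xi}+\chi_e),$$

and by zero on the remaining sites. The first function equals $\gamma^t2^m\mathbb 1\{L_vz=0\}$. The second equals $2(1\pm y_{v,e})$ on $\mathcal E$ and zero elsewhere. Thus $\bar X:=[\bar x]\in\mathcal C$, and $\langle Z,\bar X\rangle=\gamma^T\|Z\|_F^2$ by orthogonality of characters.

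Write $W\bar XW=[q]$. The character of each tie occurs in $\bar x$ only at the two sites of that tie, so (8) determines its coefficients in $q$. On the part of $\mathcal E$ at site $a_{v,\xi}$, the first identity in (10) gives

$$q=2\bar\kappa^{-2}+\beta(\mu y_{v,e}-\gamma^t-y_{v',e})\chi_e=2\bar\kappa^{-2}.$$

Next we show that for $t\ge1$, the function $q(a_{v,0},\cdot)$ attains its minimum where $L_vz=0$. Suppose first that $t<T$. By the second identity in (10), the coefficient of $\chi_{v,\xi}$ for $\xi\ne0$ is

$$\beta\Big(\frac\mu2\gamma^t-y_{v,e}\Big)=\frac{\beta\gamma^t}{\mu^2-1}\Big(\cosh3\phi-\cosh4\phi+(-1)^{Q(\xi)+t}\sinh4\phi\Big).\tag{11}$$

Factoring over pairs of coordinates shows that $\sum_\xi(-1)^{Q(\xi)+\xi\cdot\zeta}=\pm2^{m/2}$ for every $\zeta$. Up to a positive factor and an additive constant, $q(a_{v,0},z)$ is therefore

$$-(\cosh4\phi-\cosh3\phi)\,2^m\,\mathbb 1\{L_vz=0\}\ \pm\ 2^{m/2}\sinh4\phi.$$

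Since $\sinh4\phi\le\mu\sinh3\phi$, we have

$$2^{m/2}(\cosh4\phi-\cosh3\phi)\ge\kappa\phi\sinh3\phi\ge6\sinh3\phi\ge2\sinh4\phi.$$

This proves the claim for $t<T$.

For $t=T$, a label without an edge has coefficient $\beta(\mu/2-1)\gamma^T$. This is at most the value (11), because $(\mu\gamma^T+\gamma^{T+1})/(\mu^2-1)\le\gamma^T$. Decreasing coefficients subtracts a function that is largest where $L_vz=0$, so the claim still holds.

Set $b(a_{v,0},\cdot):=\min_zq(a_{v,0},z)$ for $v$ outside layer $0$. Set $b:=q$ on the rest of $\mathcal E$, and $b:=0$ off $\mathcal E$. Then (a) holds, and $\bar X$ satisfies the optimality conditions of (9). Finally, $\|b\|_\infty\le\|q\|_2\le\|\bar x\|_2\le p_0^{3/2}$. ∎

**The hard instance:** Define

$$\eta:=\gamma^T\bar\kappa^{-2},\qquad\tau:=\gamma^{2T}p_0^{-15},\qquad\rho:=\frac1{4\bar\kappa p_0},\qquad B^\pm:=[b]\pm\eta Z,$$

$$U:=\operatorname{sign}(\Theta_0)+[\mathbb 1_{\mathcal E}],\qquad\widehat\Sigma^\pm:=W-\rho U-\tau B^\pm.\tag{12}$$

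The sign is entrywise, with $\operatorname{sign}0=0$. Let $F^\pm$ be the corresponding objectives in (1).

**Lemma 4.2.** *The matrices $\widehat\Sigma^+$ and $\widehat\Sigma^-$ are $0$-twins.*

*Proof.* The entry at $(s,z),(s',z')$ depends only on $a=s+s'$ and $z+z'$. A good shift adds $M(s)+M(s')$ to the second argument. If $a=0$, nothing changes. Otherwise, the entry depends on the second argument only in the following cases.

- If $\sigma(a)=0$, it depends only on maps $L_h$ with $a\in K_h$. Their values are unchanged by (6).
- If $a=a_{v,\xi}$ with $\xi\ne0$, it depends only on $\chi_{v,\xi}\chi_e$. This is unchanged by (4) and (6).
- If $a=a_{v,0}$ with $v$ in layer $0$, it depends only on $L_v$. This is unchanged because $\delta(v)=0$.
- If $a=a_{v^*,0}$, it is a constant $\mp\,\tau\eta\chi_{v^*,\xi^*}$. The character changes sign because $\xi^*\cdot\delta^*=1$.

In each case, the entry of $\widehat\Sigma^+$ equals the shifted entry of $\widehat\Sigma^-$. ∎

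**Lemma 4.3.** *Both matrices $\widehat\Sigma^\pm$ are positive definite, both solutions of (1) have spectrum in $[1/2,\kappa/2]$, and*

$$\min F^--\min F^+\ge\gamma^{6T}p_0^{-32}.$$

*Proof.* We have $\|B^\pm\|_F\le p_0^3$, $\ \|\rho U\|_F\le1/(4\bar\kappa)$ and $W\succeq I/\bar\kappa$. Hence $\widehat\Sigma^\pm\succ0$.

For $B=[b]$, the objective in (9) is at most $\nu([b])-\bar\kappa^{-2}\|X-\bar X\|_F^2$ on $\mathcal C$. Together with Lemma 4.1(b), this gives

$$\nu(B^+)\ge\nu([b])+2\eta\gamma^T\|Z\|_F^2,\qquad\nu(B^-)\le\nu([b])-(2\eta\gamma^T-\eta^2\bar\kappa^2)\|Z\|_F^2.$$

Therefore

$$\nu(B^+)-\nu(B^-)\ge3\gamma^{2T}p_0^{-2}.\tag{13}$$

Fix either sign, and let $X$ be the maximizer in (9). From $\|X\|_{\Theta_0}^2=\langle B,X\rangle$ we get $\|WXW\|_F\le\|X\|_{\Theta_0}\le\bar\kappa\|B\|_F\le p_0^4$. Put

$$V:=\rho U-\tau(WXW-B).$$

The second term has entries of size at most $2\tau p_0^4\le\rho$, and it vanishes between nodes on the same side. The optimality conditions of (9) thus give

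$$V\in\partial g(\Theta_0)\cap\partial g(\Theta_0+\tau X),\qquad\nabla f(\Theta_0)+V=-\tau WXW.$$

In particular, $\tau X$ is the proximal Newton direction at $\Theta_0$. Its local norm is $\lambda=\tau\sqrt{\nu(B)}\le\tau p_0^4$. By (2),

$$F(\Theta_0+\tau X)-F(\Theta_0)\le-\lambda^2+\omega_*(\lambda)\le-\tfrac12\lambda^2+\lambda^3.\tag{14}$$

For every $\Theta\succ0$, with $r=\|\Theta-\Theta_0\|_{\Theta_0}$, we also have

$$F(\Theta)-F(\Theta_0)\ge\omega(r)-\lambda r\ge-\omega_*(\lambda)\ge-\tfrac12\lambda^2-\lambda^3.\tag{15}$$

At the minimizer, $\omega(r)\le\lambda r$, which forces $r\le1/2$. Since $I\preceq\Theta_0\preceq\bar\kappa I$, the spectral bounds follow.

Finally, $F^+(\Theta_0)=F^-(\Theta_0)$ because $\langle Z,\Theta_0\rangle=0$. Combining (13)–(15), we obtain

$$\min F^--F^+(\Theta_0+\tau X^+)\ge\tfrac32\tau^2\gamma^{2T}p_0^{-2}-2\tau^3p_0^{12}\ge\gamma^{6T}p_0^{-32}.\tag{16}$$

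∎

*Proof of Theorem 2.2.* Take $T:=\lfloor\kappa\Lambda/432\rfloor$, so that $\gamma^{6T}=e^{-24\phi T}\ge e^{-\Lambda/2}$. By (5), $\log p_0=O(k^7\log(\kappa\Lambda))$. For a large enough $C_0$, the hypothesis on $p$ gives $p_0^{66}<p\le e^\Lambda$ and $T\ge8d$.

Choose $n'$ with $2^{n'}p_0=p$. On the enlarged node set, (12) consists of $2^{n'}$ diagonal copies of the earlier matrices, with the same $\rho$. Lemma 4.2 still applies. The corresponding diagonal copies of the earlier solutions satisfy the optimality condition of (1). Hence

$$\min F^--\min F^+\ge p\,e^{-\Lambda/2}p_0^{-33}>p\,e^{-\Lambda}=\varepsilon.\tag{17}$$

Halving $\widehat\Sigma^\pm$ and $\rho$ makes both instances $\kappa$-conditioned and preserves (17).

Consider a program with $R\le T/(4d)$ rounds, and let $\Theta^\pm$ be its outputs. One more round computes the scalar $\exp(-F(\Theta))$, read as zero unless $\Theta$ is symmetric and positive definite. Indeed, this scalar times $I$ is a basis-free function of $\Theta$, $\widehat\Sigma$, the matrix $(\rho|\Theta_{ij}|)$ and the all-ones matrix. Since $2d(R+1)\le T-2w-1$, Theorem 3.4 gives

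$$F^+(\Theta^+)=F^-(\Theta^-)\ge\min F^->\min F^++\varepsilon.$$

So the program fails on $\widehat\Sigma^+$. As $d=1280k^6$, the theorem follows. ∎

**Remark 4.4 (A single subproblem is already hard).** The matrix $\Theta_0$ is its own twin, so the bound persists if $\Theta_0$ is supplied as a warm start. By (16), one exact proximal Newton step from $\Theta_0$ reaches a value below $\min F^-$. That single step therefore costs $\Omega(\kappa\Lambda)$ rounds for fixed $k$. Quadratic convergence of the outer loop only moves the cost into the subproblem.

**The graph learning algorithm:** The matching method starts with Peaceman–Rachford splitting, using the step size of Giselsson and Boyd (2017). It ends with the dual proximal Newton step of Tran Dinh et al. (2013). Let

$$\mathcal R(y):=\big(\min\{y^2,\kappa^2\}+4\kappa\big)^{1/2},$$

and let $\operatorname{soft}_a$ denote entrywise soft thresholding at level $a$.

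> **Algorithm 1** (*Two-phase method for graph selection*)
>
> **Phase 1** (*Splitting iterations*). Start from $Y=0$ and repeat:
> 1. Compute the matrix function $H:=\mathcal R(Y)$.
> 2. Set $\Theta:=\operatorname{soft}_{\kappa\rho}(H-\kappa\widehat\Sigma)$ and $Y:=2\Theta-H$.
>
> **Phase 2** (*Dual proximal Newton iterations*). Repeat:
> 1. By restarted fast projected gradient steps, approximately minimize $\frac\rho2\operatorname{tr}((\Theta U)^2)+\langle\Theta\widehat\Sigma\Theta-2\Theta,U\rangle$ over symmetric $U$ with $\|U\|_\infty\le1$.
> 2. Set $\Theta:=2\Theta-\Theta(\widehat\Sigma+\rho U)\Theta$.

**Arithmetical complexity analysis:** Phase 1 alone, with $\mathcal R$ evaluated exactly, attains the first bound of Theorem 2.3. For the second bound, we approximate $\mathcal R$ by matrix products and switch to Phase 2 at inverse-polynomial accuracy. The tolerances are given in Appendix A.2.

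## 5. Conclusions

For programs of any fixed order, the high-dimensional graphical lasso takes $\Theta(\kappa\log(p/\varepsilon))$ rounds. At high accuracy, giving up Cholesky decompositions and inversions costs only a constant factor in the worst case, even against methods that solve full Newton systems.

The result has two limits. First, it is a worst-case bound in exact arithmetic, with a small $\rho$ and a large polynomial threshold on $p$ that we have not optimized. Second, it does not cover methods that use the numbering of the nodes or attach random numbers to them, such as cyclic coordinate descent and sketching. Some restriction of this kind is to be expected, since the same bound for unrestricted Boolean circuits would separate NC from P.

# Supplementary material

## A. The proofs of technical statements

### A.1. The proof of Lemma 3.1

The argument is an energy barrier estimate, in the spirit of Bravyi and Haah (2011).

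Refine the sequence so that consecutive sets differ in at most one edge of height at least $t$. Lower edges do not meet the vertices above layer $t$. Every set of the refined sequence therefore has at most $w+4w=5w$ defects above layer $t$.

For an edge $e$ with an end $v$, the *$n$-cone* of $(e,v)$ is the set of vertices reachable from $v$ by a path of length at most $2n$ that avoids $e$. For $n\le5w$, it spans a tree by the girth bound.

**Claim.** *Let $0\le n\le5w$, and suppose that the $n$-cone of $(e,v)$ lies above layer $t$. If it contains no defect of $A_i$ or $A_j$, and $e\in A_i+A_j$, then it contains more than $n$ defects at some time between $i$ and $j$.*

For $n=0$, a step that toggles $e$ changes $\partial A(v)$. So $v$ is a defect just before or just after that step.

Let $n\ge1$, and suppose that the cone has at most $n$ defects throughout. It is the disjoint union of a *top*, consisting of $v$ and its children, and the $(n-1)$-cones below the grandchildren of $v$. Mark the times $i$ and $j$, and each intermediate time at which a subcone has $n$ defects. At a marked time, all defects in the cone lie in a single subcone.

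Let $i'<j'$ be consecutive marked times. All but at most two subcones have no defect at $i'$ or $j'$, and they have fewer than $n$ defects in between. By induction, $A_{i'}+A_{j'}$ contains at most two of the edges that lead from the top into subcones. This set also has no defect in the top. If it contained $e$, then by (3) it would contain two edges from $v$ to children, and hence four edges into subcones. So $e\notin A_{i'}+A_{j'}$. Summing over consecutive marked times gives $e\notin A_i+A_j$, a contradiction. The claim follows.

Now let $A$ be the final set, and let $e\in A$ have height greater than $t+10w$. Both $5w$-cones of $e$ lie above layer $t$. Since the initial set is empty, the claim shows that each of them contains a defect of $A$. Thus $e$ lies on a path of length at most $20w+1$ between two defects. By the girth bound, each pair of defects has at most one such path. So $A$ has at most $\binom w2(20w+1)\le10w^3$ edges of height greater than $t+10w$.

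Consider a component of $A$ with an edge of height at least $t+d$. The heights in a component form an interval, and $d-10w>10w^3$. All its edges therefore have height greater than $t+10w$. It has at most $10w^3$ edges, so it is a tree.

A tree has fewer vertices of degree at least three than leaves. By (3), the component thus has fewer than twice as many edges as defects. All such components together have at most $2w$ edges, so $A$ is $(t+d)$-tame. ∎

### A.2. The proof of Theorem 2.3

The optimality condition gives $\widehat\Sigma_{ii}+\rho=((\Theta^*)^{-1})_{ii}\le1$, so $\rho\le1$. Also $\|\nabla f(\Theta^*)\|_\infty\le\rho$. By (2),

$$F(\Theta)-F(\Theta^*)\le3p\|\Theta-\Theta^*\|_F\qquad\text{if }\|\Theta-\Theta^*\|_F\le\tfrac12.$$

It suffices to reach Frobenius distance $\varepsilon/(3p)$.

*Phase 1.* The matrix $Y^*:=\Theta^*-\kappa(\Theta^*)^{-1}$ has spectrum in $[-\kappa,\kappa]$. Hence $\mathcal R(Y^*)=\Theta^*+\kappa(\Theta^*)^{-1}$. By optimality, $Y^*$ is a fixed point of Phase 1 with $\Theta=\Theta^*$.

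The scalar function $\mathcal R$ has Lipschitz constant $(1+4/\kappa)^{-1/2}\le1-1/\kappa$. The matrix function has the same constant in Frobenius norm, because

$$\|\mathcal R(Y)-\mathcal R(Y')\|_F^2=\sum_{i,j}\big(\mathcal R(y_i)-\mathcal R(y'_j)\big)^2\langle u_i,u'_j\rangle^2$$

in terms of the eigenpairs $(y_i,u_i)$ and $(y'_j,u'_j)$. The maps $H\mapsto\Theta$ and $H\mapsto2\Theta-H$ are a proximal map and its reflection, so they are nonexpansive. If each $H$ is computed with Frobenius error at most $\epsilon'$, then after $j$ iterations

$$\|\Theta-\Theta^*\|_F\le(1-1/\kappa)^j\kappa\sqrt p+\kappa\epsilon',\tag{18}$$

and the same bound holds for $\|Y-Y^*\|_F$. With $\epsilon'=0$, each iteration is one round. This proves the first statement.

To use only products, consider the Newton–Schulz map $s\mapsto s(3-s^2)/2$. It preserves $[0,1]$, multiplies any $s\le1/2$ by at least $11/8$, and converges quadratically to $1$ from $[1/2,1]$. So $O(\log(1/\zeta))$ steps bring every $s\in[\zeta,1]$ within $\zeta$ of $1$.

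After scaling, this approximates $|x|=x\operatorname{sign}x$, and hence the minimum in $\mathcal R$. In the form $z\mapsto z(3-xz^2)/2$, it approximates $x^{-1/2}$, and hence the square root. By (18), all spectra involved are polynomially bounded in $p\kappa$. Any inverse-polynomial $\epsilon'$ therefore costs $O(\log(p\kappa))$ products per iteration. Thus $O(\kappa\log^2(p\kappa))$ products reach distance

$$r_0:=\min\{1/p,\ (24\kappa)^{-2}\}.$$

*Phase 2.* Suppose that $\|\Theta-\Theta^*\|_F\le r\le r_0$. The spectrum of $\Theta$ then lies in $[1/2,2\kappa]$. With an exact minimizer $U$, the update is the full proximal Newton step $\Theta_+$ (Tran Dinh et al., 2013, Section 4). Put $\Delta:=\Theta^{-1/2}(\Theta^*-\Theta)\Theta^{-1/2}$, so that $\|\Delta\|_F\le2r$. Nonexpansiveness of the proximal map in the local norm gives

$$\|\Theta_+-\Theta^*\|_\Theta\le\|(I+\Delta)^{-1}-I+\Delta\|_F\le6r^2.$$

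Hence $\|\Theta_+-\Theta^*\|_F\le12\kappa r^2\le r^{3/2}/2$.

The dual subproblem has smoothness constant $L\le4\kappa^2\rho$ and is $(\rho/4)$-strongly convex. After $j$ steps from $U_0$, the fast projected gradient method has objective error at most $2L\|U_0-U^*\|_F^2/(j+1)^2$ (Beck & Teboulle, 2009). With restarts, the distance to $U^*$ therefore halves every $O(\kappa)$ steps, and each step takes two products.

Starting from $U_0=0$, the initial distance is at most $p$. An error in $U$ is multiplied by at most $4\kappa^2$ in the update of $\Theta$. Thus $O(\kappa\log(1/r))$ products give a new iterate within $r^{3/2}$ of $\Theta^*$. The values $\log(1/r)$ grow geometrically, so Phase 2 uses $O(\kappa\log(p\kappa/\varepsilon))$ products in total. ∎
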